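# Screening Rules with a Nearly Instance-Optimal Radius for Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the dual solution of $\min_x f(Ax)+g(x)$ can be located from evaluations of an $L$-smooth, $\mu$-strongly convex loss $f$ and its gradient. This accuracy is the threshold in safe screening rules. From any set of evaluations we construct a safe ball by minimizing explicit models of $f$. On every instance, its radius is within a factor $2\sqrt{\ln(4L/\mu)}$ of the smallest radius that any dimension-independent argument can certify from the same data. The exponent $1/2$ of the logarithm cannot be lowered in polynomial time unless P = NP. For a single gradient with Wolfe gap $G$, the threshold $L\sqrt{G/\mu}$ of Raj et al., later reduced to $\sqrt{LG}$, becomes at most $(\sqrt L-\sqrt\mu)\sqrt G$, and this constant is sharp. We obtain rules for simplex, $L_1$ and box constraints, and for lasso, elastic net and group lasso penalties.

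## 1 Introduction

In many large learning problems, most variables vanish at the optimum. A safe screening rule proves that a given variable vanishes, so that the solver can drop it. The usual method is to enclose the dual solution in a ball and then check an optimality condition on the whole ball.

Raj et al. (2016) carried out this program for a general class of convex problems. Their central rule (Theorem 7 there) concerns the minimization of $f(Ax)$ over the unit simplex. For a feasible $x$ with Wolfe gap $G(x)$, and a column $a_i$ of $A$, it reads
$$
\langle a_i-Ax,\nabla f(Ax)\rangle>L\sqrt{G(x)/\mu}\;\|a_i-Ax\|\quad\Longrightarrow\quad x_i^\star=0. \tag{1}
$$
Later work reduces the factor $L\sqrt{G/\mu}$ to $\sqrt{LG}$. We ask for the smallest valid factor on the instance at hand, given all the function values and gradients that the solver has seen.

With $\kappa=L/\mu$, our contributions are the following.

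1. We construct a safe ball from an arbitrary history of first-order evaluations. For a single gradient it lies inside the ball behind (1), and its radius is at most $(\sqrt L-\sqrt\mu)\sqrt G$. This constant is sharp.
2. Our main result, Theorem 4, shows that on **every instance and every history** the radius is within a factor $2\sqrt{\ln 4\kappa}$ of the best dimension-independent radius. The earlier radii can exceed the best one by an unbounded factor, even for fixed $\kappa$. For bounded constraint sets, a version of the theorem holds without strong convexity.
3. For simplex constraints the ball is computable in polynomial time. Unless P = NP, no polynomial-time ball or screening rule achieves a factor $O((\ln 4\kappa)^{1/2-\epsilon})$.

**Related Work.** Safe screening for sparse regression began with El Ghaoui et al. (2010). The GAP ball (Fercoq et al., 2015; Ndiaye et al., 2017) has radius $\sqrt{2LG}$. Sun and Bach (2020) bound the gradient error by $\sqrt{LG}$ in a gauge geometry. The smallest general ball we know of is the RYU ball of Tran et al. (2023), which recovers or improves the earlier balls that they survey. For a primal-dual pair $(x,w)$, its squared radius is
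$$
r_{\rm RYU}^2=L\,G(x,w)-\tfrac14\|w-\nabla f(Ax)\|^2 .
$$
This is the closest earlier result. Theorem 2 contains it as a special case, and Proposition 3 improves its radius. The regions of Yamada and Yamada (2021), Dantas et al. (2021) and Tran et al. (2022) use an explicit formula for the loss or its local curvature. They fall outside the information model studied here.

We use the description of smooth convex interpolants by Taylor et al. (2017). Explicit interpolants and optimal lower models appear in Drori (2017) and Florea and Nesterov (2024). Kuwaranancharoen and Sundaram (2020) and Zamani et al. (2024) study the possible primal minimizers of partially known sums.

Two ideas come from algorithmic pricing. Our logarithm arises as in the single-price comparison of revenue with welfare (Balcan et al., 2008). Our hardness proof adapts the geometrically spaced budgets of Briest and Krysta (2007) and the graph product argument of Chalermsook et al. (2013).

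Section 2 fixes the setting. Section 3 constructs the ball and states its guarantees. Sections 4 and 5 derive the screening rules, and Section 6 works through an example. Proofs are in the appendices.

## 2 Setup and Primal-Dual Structure

Let $A\in\mathbb R^{d\times n}$ and let $g$ be a known proper closed convex function. We consider the dual pair
$$
\min_x\ \mathcal O_A(x):=f(Ax)+g(x),\qquad\qquad \min_w\ \mathcal O_B(w):=f^*(w)+g^*(-A^\top w).
$$
The loss $f$ belongs to the class $\mathcal F_d$ of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$, where $0\le\mu<L$. As for the GAP and RYU balls, the curvature bounds are global; Raj et al. phrase theirs over the constraint set. Norms are Euclidean unless marked otherwise. We write
$$
M=L-\mu,\qquad \lambda_a=\frac{L+\mu}2,\qquad \lambda_h=\frac{2L\mu}{L+\mu},
$$
so that $\lambda_a$ and $\lambda_h$ are the arithmetic and harmonic means of $\mu$ and $L$.

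We assume that $\operatorname{dom}g$ is bounded, or that $\mu>0$ and $g$ is coercive. Then
$$
V(\varphi):=\min_x\ \varphi(Ax)+g(x)
$$
is attained for every $\varphi\in\mathcal F_d$.

**Optimality Conditions.** A point $x$ attains $V(\varphi)$ if and only if $w=\nabla\varphi(Ax)$ satisfies
$$
g(x')\ge g(x)-\langle w,Ax'-Ax\rangle\qquad\text{for all }x'. \tag{2}
$$
This vector is the unique dual solution, denoted $w(\varphi)$. We put $w^\star=w(f)$, and $x^\star$ denotes any minimizer of $\mathcal O_A$. Constrained problems arise when $g$ is an indicator function.

**The Available Information.** A *history* is a list of triples $(y_j,f_j,w_j)$, $j=1,\dots,k$, with $f_j=f(y_j)$ and $w_j=\nabla f(y_j)$. The points $y_j$ are arbitrary. A function in $\mathcal F_d$ is *consistent* if it has these values and gradients. A rule is *safe* if its conclusions hold for every consistent function.

**The Optimal Radius.** To *pad* an instance, append a zero row to $A$ and a zero coordinate to each $y_j$ and $w_j$. Let $\mathcal W\subset\mathbb R^{d+1}$ be the set of dual solutions of the padded instance, over all consistent $F\in\mathcal F_{d+1}$. Define
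$$
r_{\rm opt}:=\text{the radius of the smallest ball containing }\mathcal W .
$$
Padding changes no inner product. Hence $r_{\rm opt}$ is a lower bound for every safe radius computed from function values and inner products without reference to $d$, whatever its computational cost. This includes the radius in (1), and the GAP and RYU radii at pairs taken from the history.

If the vectors $a_i,y_j,w_j$ do not span $\mathbb R^d$, the instance is already a padded one, up to rotation. Our bounds then apply to the smallest safe ball of the instance as given. If they do span $\mathbb R^d$, a smaller ball may exist in $\mathbb R^d$. Proposition 9 shows that its radius cannot be approximated efficiently within any factor.

## 3 Duality Gap and Certificates

### 3.1 The Gap of a History

The duality gap is $G(x,w)=\mathcal O_A(x)+\mathcal O_B(w)$, and $G(x)=G(x,\nabla f(Ax))$. For constrained problems, $G(x)$ is the Wolfe gap.

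For a proper closed convex function $\chi$, set
$$
E\chi(y)=\tfrac\mu2\|y\|^2+\min_z\big\{\chi(z)+\tfrac M2\|y-z\|^2\big\}.
$$
Transform the history by
$$
p_j=w_j-\mu y_j,\qquad z_j=y_j-p_j/M,\qquad \xi_j=f_j-\tfrac\mu2\|y_j\|^2-\tfrac1{2M}\|p_j\|^2 ,
$$
and define
$$
\chi_-(z)=\max_j\{\xi_j+\langle p_j,z-z_j\rangle\},\qquad
\chi_+(z)=\min\Big\{\sum_j\theta_j\xi_j:\ \theta\ge0,\ \sum_j\theta_j=1,\ \sum_j\theta_jz_j=z\Big\}.
$$
The following is a form of the interpolation argument of Taylor et al. (2017).

**Lemma 1.** *The consistent functions are exactly the functions $E\chi$ with $\chi$ closed convex and $\chi_-\le\chi\le\chi_+$. In particular, $f_-:=E\chi_-$ is the least and $f_+:=E\chi_+$ is the greatest consistent function.*

We call
$$
\Gamma:=V(f_+)-V(f_-)
$$
the *gap of the history*. It is the exact uncertainty about the optimal value, so it is at most any duality gap that the history certifies. For example, $\Gamma\le G(x,w_j)$ for all $j$ whenever $Ax$ is a queried point.

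### 3.2 Locating the Dual Solution

A *sandwich* is a pair of quadratics $q_0\le f\le q_1$ with Hessians $\mu I$ and $LI$, respectively. Put
$$
q_a=\frac{q_0+q_1}2,\qquad q_h=\frac{Lq_0+\mu q_1}{L+\mu},\qquad \delta=\min_y\,(q_1-q_0)(y).
$$
The Hessians of $q_a$ and $q_h$ are $\lambda_aI$ and $\lambda_hI$.

**Theorem 2.** *For every sandwich, every $x'\in\operatorname{dom}g$ and every number $b\le V(q_h)$,*
$$
\|w^\star-\nabla q_a(Ax')\|^2\le(L+\mu)\big[q_a(Ax')+g(x')-b\big]+\tfrac M2\delta. \tag{3}
$$
*In particular, $w^\star$ lies in the ball with center $c$ and radius $r$ given by*
$$
c=w(q_a),\qquad r^2=(L+\mu)\big[V(q_a)-V(q_h)\big]+\tfrac M2\delta. \tag{4}
$$
*This radius satisfies $r^2\le M\,[V(q_1)-V(q_0)]$.*

By (3), the auxiliary problems need not be solved exactly. Any primal feasible point for $q_a$ and any dual feasible point for $q_h$ give a safe ball.

To recover the RYU ball at a pair $(\bar x,\bar w)$, take $\mu=0$, $x'=\bar x$ and $b=-\mathcal O_B(\bar w)$. Let $q_1$ be tangent to $f$ at $A\bar x$, and let $q_0$ be the affine function $\ell=\langle\bar w,\cdot\rangle-f^*(\bar w)$. Using $\mu$ and optimizing $x'$ gives the following improvement.

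**Proposition 3.** *Let $G(\bar x,\bar w)<\infty$. Take a sandwich in which $q_1$ is tangent to $f$ at $A\bar x$ and $q_0\ge\ell$. Then the radius in (4) satisfies $r^2\le(1-\mu/L)\,r_{\rm RYU}^2$.*

For $\mu>0$, such a $q_0$ is obtained as the tangent quadratic at $\nabla f^*(\bar w)$. The proposition compares radii only. The centers differ, and both tests can be applied.

We now choose the sandwich from the whole history. Let $x_\pm$ attain $V(f_\pm)$, and put $y_\pm=Ax_\pm$. Let $q_0$ be tangent to $f_-$ at $y_-$, and let $q_1$ be tangent to $f_+$ at $y_+$. We call the resulting ball (4) the *canonical ball*. It requires four convex minimizations and no further evaluation of $f$.

**Theorem 4 (Main theorem).** *Let $A$, $g$ and the history be arbitrary, and let $D\in[0,\infty]$ be the diameter of $A\operatorname{dom}g$. If $\Gamma>0$, the radius $r$ of the canonical ball satisfies*
$$
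r_{\rm opt}\ \le\ r\ \le\ \sqrt{(L-\mu)\,\Gamma}\ \le\ 2\sqrt{\ln 4K}\;r_{\rm opt},\qquad K=\min\Big\{\kappa,\ 2+\frac{LD^2}{\Gamma}\Big\}.
$$
*If $\Gamma=0$, then $r=r_{\rm opt}=0$.*

For $\mu>0$ the factor is thus bounded independently of $A$, $g$, the dimensions and the length of the history. The second term in $K$ covers $\mu=0$.

### 3.3 A Single Gradient

Suppose that the history consists of one point $y_1=Ax$ with $x\in\operatorname{dom}g$, as in (1). Define
$$
\Delta(\lambda)=\sup_{x'}\Big\{g(x)-g(x')-\langle w_1,Ax'-Ax\rangle-\tfrac\lambda2\|Ax'-Ax\|^2\Big\}.
$$
This is a regularized gap function in the sense of Fukushima (1992), and $\Delta(0)=G(x)$. For $\lambda\in[\mu,L]$, let $x_\lambda$ be a maximizer and put $u_\lambda=Ax_\lambda-Ax$.

**Theorem 5.** *For a single gradient, the canonical ball has*
$$
c=\nabla f(Ax)+\lambda_au_{\lambda_a},\qquad r^2=(L+\mu)\big[\Delta(\lambda_h)-\Delta(\lambda_a)\big].
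$$

*(i) Its radius satisfies $r\le(\sqrt L-\sqrt\mu)\sqrt{G(x)}$.*

*(ii) If $\mu>0$, it is contained in the ball with center $\nabla f(Ax)$ and radius $L\sqrt{G(x)/\mu}$.*

*(iii) If $\mu>0$, then*
$$
r\le\sqrt{\frac{(\kappa+1)\ln\kappa}{2(\kappa-1)}}\;r_{\rm opt}.
$$

The factor in (iii) tends to $1$ as $\kappa\to1$. It is below $1.2$ for $\kappa=10$ and below $2.7$ for $\kappa=10^6$. Section 6 shows that the constant in (i) is sharp.

## 4 Screening Rules for Constrained Problems

In Theorem 6 and Corollaries 10 and 11, $c$ and $r$ may describe any ball containing $w^\star$, in particular the canonical ball.

### 4.1 Simplex Constrained Problems

Let $g$ be the indicator of the unit simplex $\triangle$. For rational data, the four minimizations defining the canonical ball are convex quadratic programs. They can be solved exactly in polynomial time (Kozlov et al., 1980).

**Theorem 6.** *For every $x\in\triangle$ and every $i$,*
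$$
\langle a_i-Ax,\,c\rangle>r\,\|a_i-Ax\|\quad\Longrightarrow\quad x_i^\star=0. \tag{5}
$$

By Theorem 5(ii), the canonical ball of a single gradient removes every variable that (1) removes.

The lower bound on the radius also limits rules that use no ball. Fix $x\in\triangle$ and $\sigma,T>0$. The *$(\sigma,T)$-extension* of an instance is obtained by padding it, changing the last coordinate of every $w_j$ to $\sigma$, and adding the column $a_0=(Ax,T)$.

**Corollary 7.** *Consider any simplex instance with $\mu>0$ and canonical radius $r$. Let $C=2\sqrt{\ln4\kappa}$.*

*(i) The canonical ball of each extension again has radius $r$, and (5) removes $a_0$ exactly when $\sigma>r$.*

*(ii) If $\sigma<r/C$ and $T$ is large enough, no safe rule removes $a_0$.*

*For a single gradient at a feasible point, $C$ may be replaced by the factor in Theorem 5(iii).*

The remaining logarithmic loss is essentially unavoidable.

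**Theorem 8.** *Fix $C\ge1$ and $\epsilon\in(0,\frac12)$, and let $\Lambda=C(\ln4\kappa)^{1/2-\epsilon}$. Consider simplex instances with a single gradient at a feasible point $Ax$, where all data, including $\mu$ and $L$, are rationals written in binary. Unless P = NP, no polynomial-time algorithm does either of the following on all such instances.*

*(a) Return a ball containing $\mathcal W$ of radius at most $\Lambda r_{\rm opt}$.*

*(b) Screen safely, and remove every variable that (5) removes when applied to the smallest ball containing $\mathcal W$ with its radius multiplied by $\Lambda$.*

The next statement explains the padding in the definition of $r_{\rm opt}$.

**Proposition 9.** *Fix rationals $0<\mu<L$. For simplex instances with $k=1$, it is coNP-hard to decide whether $w(\varphi)=0$ for all consistent $\varphi\in\mathcal F_d$. Unless P = NP, no polynomial-time algorithm returns a safe ball in $\mathbb R^d$ whose radius is within a finite factor of the smallest.*

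### 4.2 $L_1$-Constrained and Box Constrained Problems

**Corollary 10.** *For the constraint $\|x\|_1\le1$ and any feasible $x$,*
$$
\langle sa_i-Ax,c\rangle>r\|sa_i-Ax\|\ \text{ for both }s=\pm1\quad\Longrightarrow\quad x_i^\star=0 .
$$
*For the constraint $x\in[0,1]^n$,*
$$
\langle a_i,c\rangle>r\|a_i\|\ \Longrightarrow\ x_i^\star=0,\qquad\qquad\langle a_i,c\rangle<-r\|a_i\|\ \Longrightarrow\ x_i^\star=1 .
$$

## 5 Screening for Penalized Problems

Partition the variables into groups $J$, with column blocks $A_J$. The following penalty includes the lasso, the elastic net and the group lasso.

**Corollary 11.** *Let $g(x)=\sum_J\omega_J\|x_J\|+\frac\gamma2\|x\|^2$, with $\omega_J>0$ and $\gamma\ge0$. Then*
$$
\|A_J^\top c\|+r\,\|A_J\|_{\rm op}<\omega_J\quad\Longrightarrow\quad x_J^\star=0 .
$$

These penalties are coercive, so Theorem 4 applies when $\mu>0$. The canonical radius is then finite even if none of the observed gradients is dual feasible.

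## 6 An Illustrative Example

Take $d=1$, $\mu>0$ and a simplex constraint with columns $a_1=0$ and $a_2=1$. Let $y_1=0$ and $w_1=-G<0$, so that the Wolfe gap is $G$. Then $u_\lambda=\min\{1,G/\lambda\}$. Appendix B.4 shows that
$$
r_{\rm opt}^2\ge(L-\lambda)(\lambda-\mu)\,u_\lambda^2\qquad\text{for all }\lambda\in[\mu,L].
$$

If $G=\sqrt{L\mu}$, the choice $\lambda=G$ and Theorem 5(i) give $r_{\rm opt}=r=(\sqrt L-\sqrt\mu)\sqrt G$. Hence that constant is sharp.

If $G\le\lambda_h$, then $\Delta(\lambda)=G^2/(2\lambda)$ for $\lambda\ge\lambda_h$. The choice $\lambda=\lambda_h$ gives
$$
r_{\rm opt}=r=\frac{L-\mu}{2\sqrt{L\mu}}\,G .
$$
The earlier radii from the same data therefore exceed $r_{\rm opt}$ by a factor of order $G^{-1/2}$. For $L=4$ and $\mu=1$ the values are as follows.

| $G$ | Rule (1) | GAP | RYU | $r=r_{\rm opt}$ |
|---|---|---|---|---|
| $2$ | $5.66$ | $4$ | $2.83$ | $1.41$ |
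| $10^{-2}$ | $0.4$ | $0.283$ | $0.2$ | $0.0075$ |
| $10^{-6}$ | $4\cdot10^{-3}$ | $2.83\cdot10^{-3}$ | $2\cdot10^{-3}$ | $7.5\cdot10^{-7}$ |

## 7 Discussion

Up to a logarithm, the squared uncertainty about the dual solution equals $L-\mu$ times the uncertainty about the optimal value. This holds on every instance, and the power of the logarithm is the best that a polynomial-time method can guarantee unless P = NP.

These results concern the information in the evaluations of $f$, and we make no claim about running times in practice. The canonical ball costs more than rule (1). It is most relevant when evaluating $f$ is expensive. If $f$ is a known quadratic, the auxiliary problems are as hard as the original one, and the inexact form (3) should be used.

Two cases remain open. For $\mu=0$ and an unbounded domain, (3) still holds whenever $x^\star$ exists, but we prove no matching lower bound. Also, Theorem 8 uses condition numbers that grow exponentially with the dimension, so it does not determine the best factor for a fixed $\kappa$.

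## Appendix A. Consistent Functions

We use two standard facts about Moreau envelopes (Bauschke and Combettes, 2011, Chapters 12 and 18).

- The class $\mathcal F_d$ consists exactly of the functions $E\chi$ with $\chi$ proper, closed and convex.
- A point $z$ attains the minimum in $E\chi(y)$ if and only if $p:=M(y-z)\in\partial\chi(z)$. In that case $\nabla E\chi(y)=\mu y+p$.

**Proof of Lemma 1.** By these facts, $E\chi$ is consistent if and only if
$$
\chi(z_j)=\xi_j\quad\text{and}\quad p_j\in\partial\chi(z_j)\qquad\text{for all }j. \tag{6}
$$
Condition (6) gives $\chi\ge\chi_-$ by the subgradient inequality and $\chi\le\chi_+$ by Jensen's inequality.

Conversely, let $\chi_-\le\chi\le\chi_+$. Then $\xi_j\le\chi_-(z_j)\le\chi(z_j)\le\chi_+(z_j)\le\xi_j$, and $\chi\ge\chi_-$ gives $p_j\in\partial\chi(z_j)$.

Since $f$ is consistent, we have $\chi_-\le\chi_+$. The last claim follows because $E$ preserves order. ∎

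We also need the well-known two-point case of interpolation, in any dimension.

**Lemma 12.** *Let $k=1$. There is a consistent function with gradient $w_1+v$ at $y_1+u$ if and only if*
$$
\|v\|^2+L\mu\|u\|^2\le(L+\mu)\langle u,v\rangle .
$$

*Proof.* The inequality is equivalent to $\|v-\lambda_au\|\le\frac M2\|u\|$. It is necessary because $\varphi-\frac{\lambda_a}2\|\cdot\|^2$ has an $\frac M2$-Lipschitz gradient for $\varphi\in\mathcal F_d$.

For sufficiency, write $v-\lambda_au=\beta Ru$ with $0\le\beta\le M/2$ and $R$ a reflection or the identity. Take the quadratic with the prescribed value and gradient at $y_1$ and with Hessian $\lambda_aI+\beta R$. ∎

## Appendix B. Certificates (Section 3)

### B.1 Proof of Theorem 2

Let $\rho=q_1-q_0$. Its Hessian is $MI$, so $\|\nabla\rho\|^2=2M(\rho-\delta)$. For all $w$ and $y$, the parallelogram law gives
$$
\|w-\nabla q_0(y)\|^2+\|w-\nabla q_1(y)\|^2=2\|w-\nabla q_a(y)\|^2+M(\rho(y)-\delta). \tag{7}
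$$
Since $q_a$ has Hessian $\lambda_aI$, for all $y'$ we also have
$$
\|w-\nabla q_a(y')\|^2=\|w-\nabla q_a(y)\|^2+(L+\mu)\big[q_a(y')-q_a(y)-\langle w,y'-y\rangle\big]. \tag{8}
$$
Finally, the definitions give
$$
\tfrac M2\rho=(L+\mu)(q_a-q_h). \tag{9}
$$

The functions $f-q_0$ and $q_1-f$ are nonnegative and $M$-smooth. Each such function $\phi$ satisfies $\|\nabla\phi\|^2\le2M\phi$. So at $y^\star=Ax^\star$ and $w=w^\star$, the left side of (7) is at most $2M\rho(y^\star)$. Together with (9), this gives
$$
\|w^\star-\nabla q_a(y^\star)\|^2\le(L+\mu)(q_a-q_h)(y^\star)+\tfrac M2\delta .
$$
Insert this into (8) with $y'=Ax'$. By (2), $-\langle w^\star,y'-y^\star\rangle\le g(x')-g(x^\star)$. Hence
$$
\|w^\star-\nabla q_a(y')\|^2\le(L+\mu)\big[q_a(y')+g(x')-q_h(y^\star)-g(x^\star)\big]+\tfrac M2\delta .
$$
Since $q_h(y^\star)+g(x^\star)\ge b$, this proves (3). Choosing $x'$ and $b$ optimally gives (4).

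For the last claim, the function $v(t)=V(q_0+t\rho)$ is concave on $[0,1]$. We have $V(q_a)=v(\frac12)$ and $V(q_h)=v(t_0)$, where $t_0=\mu/(L+\mu)$. The slope of $v$ over $[t_0,\frac12]$ is at most its slope over $[0,\frac12]$, and $(L+\mu)(\frac12-t_0)=M/2$. Therefore
$$
r^2\le M\big[v(\tfrac12)-v(0)+\delta/2\big]\le M\,[v(1)-v(0)],
$$
where the last step uses $q_1\ge q_a+\delta/2$. ∎

### B.2 Proof of Proposition 3

Let $x'$ attain $V(q_a)$ and let $x$ attain $V(q_h)$. Put $y'=Ax'$, $y=Ax$ and $\bar y=A\bar x$. By (2), the number $\varepsilon=g(x)-g(x')+\langle c,y-y'\rangle$ satisfies
$$
\varepsilon\ge0\qquad\text{and}\qquad\varepsilon\ge g(x)-g(\bar x)+\langle c,y-\bar y\rangle .
$$
Apply (9), (8) and then (7), with $w=c=\nabla q_a(y')$. We obtain
$$
r^2=\tfrac M2(\rho(y)+\delta)-\|c-\nabla q_a(y)\|^2-(L+\mu)\varepsilon\ \le\ M(I_1-I_0-\varepsilon),
$$
where
$$
\begin{aligned}
I_1&=q_1(y)-\tfrac1{2M}\|c-\nabla q_1(y)\|^2=\min_u\big\{q_1(y+u)-\langle c,u\rangle-\tfrac\mu2\|u\|^2\big\},\\
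I_0&=q_0(y)+\tfrac1{2M}\|c-\nabla q_0(y)\|^2=\max_u\big\{q_0(y+u)-\langle c,u\rangle-\tfrac L2\|u\|^2\big\}.
\end{aligned}
$$
Drop the term $-\frac\mu2\|u\|^2$ in $I_1$, and use $q_0\ge\ell$ in $I_0$. This gives
$$
I_1\le f(\bar y)-\langle c,\bar y-y\rangle-\tfrac1{2L}\|c-\nabla f(\bar y)\|^2,\qquad I_0\ge\ell(y)+\tfrac1{2L}\|c-\bar w\|^2 .
$$
Since $\ell(y)+g(x)\ge-\mathcal O_B(\bar w)$, it follows that
$$
I_1-I_0-\varepsilon\le G(\bar x,\bar w)-\tfrac1{4L}\|\bar w-\nabla f(\bar y)\|^2=r_{\rm RYU}^2/L .\qquad∎
$$

### B.3 Proof of Theorem 4

**Upper bounds.** By (2), the canonical sandwich has $V(q_0)=V(f_-)$ and $V(q_1)=V(f_+)$. Theorem 2 gives $r^2\le M\Gamma$.

The extreme consistent functions of the padded instance are $f_-(y)+\frac\mu2t^2$ and $f_+(y)+\frac L2t^2$. So $q_0(y)+\frac\mu2t^2$ and $q_1(y)+\frac L2t^2$ sandwich every consistent $F$. By Theorem 2, $\mathcal W$ lies in the ball with center $(c,0)$ and radius $r$. Hence $r_{\rm opt}\le r$. This also settles the case $\Gamma=0$.

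**Lower bound.** Let
$$
\tau_*=\sup\{|\tau|:(w,\tau)\in\mathcal W\}.
$$
The set $\mathcal W$ is invariant under a sign change of the last coordinate, so $\tau_*\le r_{\rm opt}$. We prove that $M\Gamma\le4\tau_*^2\ln4K$.

*Step 1: excess over $\chi_-$ produces a gradient in the extra coordinate.* Let $\chi$ be closed convex with $\chi_-\le\chi\le\chi_+$. Let $x$ attain $V(E\chi)$, put $y=Ax$, and let $z$ attain the minimum in $E\chi(y)$. We claim that
$$
M(\chi-\chi_-)(z)\le\tau_*^2. \tag{10}
$$
Put $p=M(y-z)\in\partial\chi(z)$ and $\tau=\sqrt{M(\chi-\chi_-)(z)}$. On $\mathbb R^{d+1}$ define
$$
X(z',t)=\max\{\chi_-(z'),\ \chi(z)+\langle p,z'-z\rangle+\tau t\}.
$$
At $(z_j,0)$ the first entry equals $\xi_j$, and the second is at most $\chi(z_j)=\xi_j$. Thus $X$ satisfies (6) for the padded history, and $EX$ is consistent.

At $(z,-\tau/M)$ the two entries are equal, so $(p,\tau)$ is a subgradient of $X$ there. It follows that $\nabla EX(y,0)=(\mu y+p,\tau)$. The padded matrix ignores the last coordinate, so $x$ still satisfies (2). Hence $(\mu y+p,\tau)\in\mathcal W$, which proves (10).

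*Step 2: a path of consistent functions.* Let $z_-$ attain the minimum in $E\chi_-(y_-)$, and let $p_-=M(y_--z_-)$. Set
$$
\begin{aligned}
\ell_-(z)&=\chi_-(z_-)+\langle p_-,z-z_-\rangle,\\
\Phi(x)&=g(x)-g(x_-)+\tfrac\mu2\|Ax\|^2-\tfrac\mu2\|y_-\|^2+\langle p_-,Ax-y_-\rangle .
\end{aligned}
$$
Then $\ell_-\le\chi_-$. Condition (2) at $x_-$, with $w=\mu y_-+p_-$, gives $\Phi(x)\ge\frac\mu2\|Ax-y_-\|^2$. Expanding the square shows that, for every $\chi$,
$$
V(E\chi)-V(f_-)=\min_{x,z}\Big\{\Phi(x)+(\chi-\ell_-)(z)+\tfrac M2\|(Ax-y_-)-(z-z_-)\|^2\Big\}. \tag{11}
$$
For $\chi=\chi_+$ this value is $\Gamma$.

Define the finite convex function
$$
\psi(z)=\ell_-(z)+\min_{z'}\big\{(\chi_+-\ell_-)(z')+\tfrac M2\|z-z'\|^2\big\}.
$$
It satisfies $\ell_-\le\psi\le\chi_+$. For $t\in[0,1]$ put
$$
\chi_t=(1-t)\chi_-+t\max\{\chi_-,\psi\}=\chi_-+t(\psi-\chi_-)_+,\qquad\nu(t)=V(E\chi_t)-V(f_-).
$$
Each $\chi_t$ is finite, convex, and lies between $\chi_-$ and $\chi_+$.

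*Step 3: $\nu(1)\ge\Gamma/2$.* Use $\chi_1\ge\psi$ in (11), insert the definition of $\psi$, and minimize over $z$. This gives
$$
\nu(1)\ge\min_{x,z'}\Big\{\Phi(x)+(\chi_+-\ell_-)(z')+\tfrac M4\|(Ax-y_-)-(z'-z_-)\|^2\Big\}.
$$
The first two terms are nonnegative. So the right side is at least half of the value of (11) for $\chi_+$.

*Step 4: $\nu(t)\le tK\Gamma$.* Taking $(x,z)=(x_-,z_-)$ in (11) gives $\nu(t)\le t(\psi-\ell_-)(z_-)$. Let $(x_+,z_+)$ attain (11) for $\chi_+$. Write
$$
u=y_+-y_-,\qquad e=u-(z_+-z_-),\qquad \beta=(\chi_+-\ell_-)(z_+)\ge0 .
$$
Then
$$
\Gamma\ge\tfrac\mu2\|u\|^2+\beta+\tfrac M2\|e\|^2,\qquad(\psi-\ell_-)(z_-)\le\beta+\tfrac M2\|e-u\|^2 .
$$
If $\mu>0$, then $\mu/L+M/L=1$ implies $\|e-u\|^2\le\frac L\mu\|e\|^2+\frac LM\|u\|^2$. Hence $(\psi-\ell_-)(z_-)\le\kappa\Gamma$. In all cases $\|e-u\|^2\le2\|e\|^2+2D^2$, which gives $(\psi-\ell_-)(z_-)\le2\Gamma+LD^2$.

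*Step 5: integration.* Let $(x_t,z_t)$ attain (11) for $\chi_t$. For $0<t<t'\le1$, use this pair in (11) for $\chi_{t'}$ and apply (10):
$$
\nu(t')-\nu(t)\le(\chi_{t'}-\chi_t)(z_t)=\frac{t'-t}t\,(\chi_t-\chi_-)(z_t)\le\frac{t'-t}t\cdot\frac{\tau_*^2}M .
$$
Summing over finer and finer partitions of $[t,1]$ gives $\nu(1)-\nu(t)\le(\tau_*^2/M)\ln(1/t)$. At $t=1/(4K)$, Steps 3 and 4 show that the left side is at least $\Gamma/4$. Hence $M\Gamma\le4\tau_*^2\ln4K$. ∎

### B.4 Proof of Theorem 5

For $k=1$, the functions $f_-$ and $f_+$ are the quadratics tangent to $f$ at $y_1$ with Hessians $\mu I$ and $LI$. They form the canonical sandwich, and $\delta=0$. The formulas for $c$ and $r$ follow from (4). Write $G=G(x)$.

(i) Let $a=g(x)-g(x_{\lambda_h})-\langle w_1,u_{\lambda_h}\rangle$. Then $a\le G$ and $\Delta(\lambda_h)=a-\frac{\lambda_h}2\|u_{\lambda_h}\|^2$. Put
$$
t=\sqrt{\lambda_h/\lambda_a}=\frac{2\sqrt{L\mu}}{L+\mu}.
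$$
Use the point $x+t(x_{\lambda_h}-x)$ in the definition of $\Delta(\lambda_a)$. By convexity of $g$, we get $\Delta(\lambda_a)\ge ta-\frac{\lambda_h}2\|u_{\lambda_h}\|^2$. Therefore
$$
r^2\le(L+\mu)(1-t)G=(\sqrt L-\sqrt\mu)^2G .
$$

(ii) Condition (2) at $x_{\lambda_a}$, tested with $x$, gives $\lambda_a\|u_{\lambda_a}\|^2\le G$. So $\|c-w_1\|\le\sqrt{\lambda_aG}\le\sqrt{LG}$. By (i),
$$
\|c-w_1\|+r\le(2\sqrt L-\sqrt\mu)\sqrt G\le L\sqrt{G/\mu}.
$$

(iii) For $\lambda\in[\mu,L]$, the point $x_\lambda$ satisfies (2) with $w=w_1+\lambda u_\lambda$. Let $\tau^2=(L-\lambda)(\lambda-\mu)\|u_\lambda\|^2$. The vectors $(u_\lambda,0)$ and $(\lambda u_\lambda,\tau)$ satisfy the inequality of Lemma 12 with equality. Thus $(w,\tau)\in\mathcal W$, and
$$
(L-\lambda)(\lambda-\mu)\|u_\lambda\|^2\le\tau_*^2\le r_{\rm opt}^2 .
$$
The function $\Delta$ is convex, with subgradient $-\frac12\|u_\lambda\|^2$ at $\lambda$. Consequently
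$$
r^2=\lambda_a\int_{\lambda_h}^{\lambda_a}\|u_\lambda\|^2\,d\lambda\le\lambda_a\tau_*^2\int_{\lambda_h}^{\lambda_a}\frac{d\lambda}{(L-\lambda)(\lambda-\mu)}=\frac{\lambda_a\ln\kappa}M\,\tau_*^2 .\qquad∎
$$

## Appendix C. Screening Rules (Sections 4 and 5)

**Proof of Theorem 6.** If $x_i^\star>0$, then (2) gives $\langle a_i,w^\star\rangle=\min_j\langle a_j,w^\star\rangle\le\langle Ax,w^\star\rangle$. Hence
$$
\langle a_i-Ax,c\rangle\le\langle a_i-Ax,c-w^\star\rangle\le r\|a_i-Ax\| .\qquad∎
$$

**Proof of Corollary 7.** The consistent functions of the extension are the functions $F(y,t)+\sigma t$, with $F$ consistent for the padded instance.

(i) Consider any of the four models defining the canonical ball. Suppose that its original optimum is at $y\in A\triangle$, with gradient $w$. In the extension, its gradient at $(y,0)$ is $(w,\sigma)$. Its derivative toward $a_0$ is $\langle w,Ax-y\rangle+\sigma T$, which is positive by (2). So the minimizers and optimal values are unchanged, and so is $\delta$. The new canonical ball has center $(c,\sigma)$ and radius $r$. Test (5) for $a_0$ reads $\sigma T>rT$.

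(ii) Appendices B.3 and B.4 show that $r\le C\tau_*$. So some consistent $F$ has dual solution $(w,-\tau)$ with $\tau>\sigma$. Let $(y,0)$ be its optimal point. This point also minimizes $F+\sigma t$ over the old columns. The derivative there toward $a_0$ is
$$
\langle w,Ax-y\rangle+T(\sigma-\tau),
$$
which is negative for large $T$. Thus every solution for $F+\sigma t$ has $x_0^\star>0$. ∎

**Proof of Corollaries 10 and 11.** A point of the $L_1$ ball with $x_i^\star\ne0$ is a convex combination of signed unit vectors with positive weight on $\operatorname{sign}(x_i^\star)e_i$. So the first rule is Theorem 6 applied to $[A,-A]$.

For the box, (2) shows that $\langle a_i,w^\star\rangle>0$ forces $x_i^\star=0$, and that $\langle a_i,w^\star\rangle<0$ forces $x_i^\star=1$. For the penalty, $x_J^\star\neq0$ and (2) give $\|A_J^\top w^\star\|=\omega_J+\gamma\|x_J^\star\|\ge\omega_J$. In both cases the rule follows from $\|w^\star-c\|\le r$. ∎

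## Appendix D. Hardness (Section 4.1)

### D.1 Proof of Theorem 8

We use the following theorem of Håstad (1999) and Zuckerman (2007). For every $\epsilon'\in(0,\frac12)$, it is NP-hard to distinguish graphs on $h$ vertices with independence number $\alpha\ge h^{1-\epsilon'}$ from those with $\alpha\le h^{\epsilon'}$. We may assume that $\epsilon$ is rational. We take $\epsilon'=\epsilon/2$ and $s=\lceil2/\epsilon\rceil$.

**The instance.** Given a graph on $h\ge2$ vertices, let $H$ be the graph on $s$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate. It has $N=h^s$ vertices. Its independence number is $\alpha^s$, because a set is independent in $H$ exactly when all its coordinate projections are independent.

Number the vertices of $H$ by $1,\dots,N$. Let $S_i$ consist of $i$ and its neighbors. Put
$$
\gamma_i=(3N^2)^i,\qquad b_i=\gamma_i\mathbf 1_{S_i},\qquad U=N^2\gamma_N,\qquad Q=4N^2U,\qquad\eta=\frac1{2N^2}.
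$$
Take $L=4$ and $\mu=1/(4U^2)$. The matrix has the following $3N$ columns in $\mathbb R^N\times\mathbb R^N\times\mathbb R$:
$$
a_i^{(0)}=\big(0,\ Q(Ne_i-\mathbf 1),\ 0\big),\qquad a_i^{(1)}=a_i^{(0)}+N(b_i,0,\eta),\qquad a_i^{(2)}=(Qe_i,0,0).
$$
The history is $y_1=0$, $f_1=0$ and $w_1=(0,0,-1/\eta)$. The point $y_1$ is feasible, being the average of the $a_i^{(0)}$. The instance has polynomial size, and $\ln\kappa=O(N\ln N)$.

**Claim 1: $\tau_*^2\ge2\alpha^s$.**

Let $I$ be a maximum independent set of $H$. Put $\pi_j=1/\gamma_j$ for $j\in I$ and $\pi_j=0$ otherwise. Let $P_i=\langle b_i,\pi\rangle\ge0$. Then $P_i=1$ for $i\in I$. Define
$$
\zeta_i=(1-P_i)_+/Q,\qquad v=(\pi,\zeta,0),\qquad w=w_1+v,\qquad \Sigma=\sum_i(1-P_i)_+ .
$$
Direct computation gives
$$
\langle w,a_i^{(0)}\rangle=N(1-P_i)_+-\Sigma,\qquad\langle w,a_i^{(1)}\rangle=N(P_i-1)_+-\Sigma,\qquad\langle w,a_i^{(2)}\rangle\ge0 .
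$$
Let $J=\{i:P_i\le1\}$, which contains $I$. Put weight $1/N$ on $a_i^{(1)}$ for $i\in J$ and on $a_i^{(0)}$ for $i\notin J$. All these columns attain the minimal inner product $-\Sigma$, so (2) holds.

The resulting point is $u=(\sum_{i\in J}b_i,\,0,\,\eta|J|)$. We have
$$
\langle u,v\rangle=\sum_{i\in J}P_i\ge\alpha^s,\qquad\|v\|\le1,\qquad\|u\|\le N^{3/2}\gamma_N+1\le U .
$$
Lemma 12, applied in the padded space, gives $(w,\tau)\in\mathcal W$ with
$$
\tau^2=(L+\mu)\langle u,v\rangle-\|v\|^2-L\mu\|u\|^2\ge4\alpha^s-2\ge2\alpha^s .
$$

**Claim 2: after any number of paddings, every consistent function has $\|w^\star-w_1\|^2\le12+8\alpha^s+8sh$.**

Let $u=Ax^\star$ and $v=w^\star-w_1$, and let $(\pi,\zeta,\pi_0)$ be the first three blocks of $v$. Smoothness and strong convexity give
$$
\|v\|^2\le4\langle u,v\rangle,\qquad\mu\|u\|^2\le\langle u,v\rangle .
$$
It therefore suffices to show that $\langle u,v\rangle\le3+2\alpha^s+2sh$.

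*Preliminary bounds.* The number $\omega=\langle w^\star,u\rangle$ is the least inner product of $w^\star$ with a column. Since $0$ is feasible, $\omega\le0$. Let $\theta_i$ be $N$ times the weight of $a_i^{(1)}$ in $x^\star$. Then
$$
0\le\langle u,v\rangle=\omega+\sum_i\theta_i\le N .
$$
It follows that $\omega\ge-N$, $\|v\|\le2\sqrt N$ and $\|u\|\le2\sqrt N\,U$. We draw three conclusions.

- The columns $a_j^{(2)}$ give $\pi_j\ge-N/Q$ for all $j\in\{1,\dots,N\}$.
- The number $\beta=1-\eta\pi_0$ satisfies $|\beta-1|\le1/N$.
- Let $m_i$ be $N$ times the total weight of $a_i^{(0)}$ and $a_i^{(1)}$. Then $|m_i-1|\le1/N$.

For the third, let $m'$ be the total weight of the columns $a_j^{(2)}$. All columns have a nonnegative first block, so $Qm'\le\sqrt N\|u\|$ and $m'\le1/(2N)$. The second block of $u$ has entries $Q(m_i-1+m')$, so $|m_i-1+m'|\le1/(2N)$.

*A formula for $\langle u,v\rangle$.* Put $P_i=\langle b_i,\pi\rangle$, so that $\langle w^\star,a_i^{(1)}-a_i^{(0)}\rangle=N(P_i-\beta)$. Since $m_i>0$, one of these two columns attains $\omega$. Thus
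$$
\omega=\langle w^\star,a_i^{(0)}\rangle-N(\beta-P_i)_+\qquad\text{for every }i .
$$
Averaging over $i$ and using $\sum_ia_i^{(0)}=0$, we obtain
$$
\langle u,v\rangle=\sum_i\big[\theta_i-(\beta-P_i)_+\big].
$$
Each term is at most $m_i\le2$. If $P_i>\beta$, then $\theta_i=0$ and the term vanishes. Otherwise the term is at most $P_i+2/N$.

Call $i$ *heavy* if $1/N<P_i\le\beta$. The other indices contribute at most $3$ in total. It remains to show that at most $\alpha^s+sh$ indices are heavy.

*Counting heavy indices.* For each heavy $i$, choose $j(i)\in S_i$ with $\pi_{j(i)}>1/(N^2\gamma_i)$. Then
$$
j(i)\notin S_{i'}\qquad\text{whenever }i<i'\text{ are both heavy}. \tag{12}
$$
Indeed, otherwise
$$
P_{i'}>\frac{\gamma_{i'}}{N^2\gamma_i}-\frac{\gamma_NN^2}Q\ge3-1>\beta .
$$
By (12), the heavy indices with $j(i)=i$ form an independent set of $H$. There are at most $\alpha^s$ of them.

Every other heavy $i$ is adjacent to $j(i)$ in some coordinate $l$. Label $i$ by the pair consisting of $l$ and the $l$-th coordinate of $j(i)$. If $i<i'$ had the same label, then $i'$ would be adjacent to $j(i)$ in coordinate $l$, contradicting (12). There are $sh$ possible labels, which proves Claim 2.

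**Part (a).** If $\alpha\ge h^{1-\epsilon/2}$, Claim 1 gives $r_{\rm opt}\ge\tau_*> R_1:=N^{1/2-\epsilon/4}$.

If $\alpha\le h^{\epsilon/2}$, Claim 2 and $h\le N^{\epsilon/2}$ place $\mathcal W$ within distance $R_0=O(N^{\epsilon/4})$ of $(w_1,0)$.

Since $\Lambda=O((N\ln N)^{1/2-\epsilon})$, we have $(\Lambda+2)R_0=o(R_1)$. For large $h$, the radius returned in (a) therefore distinguishes the two cases.

**Part (b).** Take the $(\sigma,T)$-extension at $Ax=0$, with $T=N+1$ and an integer $\sigma\in[R_1/2,\,R_1-1]$.

In the first case, argue as in Corollary 7(ii) with $\tau\ge R_1$. Since $\omega\ge-N$, the derivative toward $a_0$ is at most $N+T(\sigma-\tau)<0$. So no safe rule removes $a_0$.

In the second case, take any consistent function of the padded extension. By Claim 2, its gradient at the optimum over the old columns is within $R_0$ of $(w_1,\sigma,0)$. The derivative there toward $a_0$ is at least $T(\sigma-R_0)>0$. So this point is optimal for the extension too.

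Hence the smallest ball containing the set $\mathcal W$ of the extension has radius at most $R_0$, and its center is within $2R_0$ of $(w_1,\sigma,0)$. For large $h$ we have $\sigma-2R_0>\Lambda R_0$, so the inflated test removes $a_0$. An algorithm as in (b) again distinguishes the two cases. ∎

### D.2 Proof of Proposition 9

Apply Lemma 12 with $v=-w_1$. The unconstrained minimizers of the consistent functions are exactly the points $y_1+u$ with $\langle w_1+\mu u,\,w_1+Lu\rangle\le0$. They form the ball that has the segment $[y_1-w_1/L,\ y_1-w_1/\mu]$ as a diameter. Every ball arises in this way for suitable $y_1$ and $w_1$.

We have $w(\varphi)=0$ if and only if the unconstrained minimizer of $\varphi$ lies in $A\triangle$. So all dual solutions vanish if and only if this ball lies in $A\triangle$. Deciding whether a ball lies in the convex hull of given points is coNP-hard (Freund and Orlin, 1985).

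Finally, an algorithm with a finite approximation factor returns the ball $\{0\}$ exactly when all dual solutions vanish. ∎
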